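\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\def\pr{\mathrm{pr}}
\def\at{\mathrm{at}}
\def\co{\mathrm{co}}
\def\nt{\mathrm{nt}}
\def\TV{\mathrm{TV}}
\def\cP{\mathcal P}
\def\Pn{\mathbb P_n}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\title{\bf Minimax rates for causal effects in confounded principal strata when a negative control affects the outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative controls can identify principal causal effects when treatment and principal strata are confounded. If either negative control directly affects the outcome, the results of Luo et al.\ (2022) rely on a linear or an ordered probit model. We study the price of removing these models. We first show that a treatment bridge function identifies the effects nonparametrically when only the negative control intermediate variable affects the outcome, under monotonicity, completeness and a relevance condition. We then find the minimax rates in a model with a binary outcome and a confounder on the circle measured with normal error. The model has densities of smoothness $r,t\ge1$, both bridge functions of bounded variation, both completeness conditions, and uniform positivity and relevance. When its constants are large enough, the minimax risk is of order $n^{-1/2}$ if neither negative control affects the outcome. It is of order $(\log n)^{-(r+t)/2}$ if the negative control intermediate variable may do so, and it does not tend to zero if the negative control exposure may do so. The lower bounds hold in every neighbourhood of every law in the model, with constants depending on the neighbourhood, although the strata proportions remain root-$n$ estimable. An explicit example gives the logarithmic lower bound on the real line.
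\end{abstract}

\noindent{\bf Keywords:} Bridge Function; Minimax Lower Bound; Negative Control; Principal Stratification; Unmeasured Confounding.

\section{Introduction}

Principal stratification classifies individuals by the joint potential values of an intermediate variable (Frangakis and Rubin, 2002). Effects within these strata include the complier and survivor average causal effects. Because the strata are latent, their effects are often identified through an auxiliary variable that predicts the stratum but does not affect the outcome (Ding et al., 2011). K\'edagni (2023) and Deng et al.\ (2021) consider such variables when the treatment is itself confounded with the strata.

Luo et al.\ (2022) treat this confounding with a negative control exposure $A$ and a negative control intermediate variable $W$. Their Theorem 1 is nonparametric, but neither variable may affect the outcome $Y$. Their Theorems 2 and 3 admit the arrows $A\to Y$ and $W\to Y$ under linear or ordered probit models. These extensions matter in practice: in their study of schooling, the estimated complier effect changes from $-0.68$ to $0.87$ when the IQ score $W$ is allowed to affect wages. They leave nonparametric estimation open.

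Work on average treatment effects suggests that the parametric models might be dispensable. Cui et al.\ (2024) complement the outcome bridge function of Miao et al.\ (2018) with a treatment bridge function. When both bridges lie in small enough classes, the average effect is root-$n$ estimable even if the bridges themselves are poorly estimated (Kallus et al., 2021; see also Bennett et al., 2022). These results allow the arrow $W\to Y$. Schott (2026) further identifies joint distributions of potential outcomes and negative controls. To our knowledge, no minimax rate is known for effects within confounded principal strata.

In this paper, we show that the parametric models cannot be removed without a severe loss. We first give a nonparametric identification formula that admits $W\to Y$. We then fix one smooth model, with a binary outcome and a normal proxy on the circle, in which both bridges exist and both completeness conditions hold. We determine its minimax rate with neither arrow and with each arrow separately (Table 1). Thus an arrow that is harmless for the average effect makes the sample size required for principal effects exponential in a power of the inverse error.

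\begin{table}[h]
\centering
\caption{Risk under absolute loss in Model 1, with its constant $M$ large enough.}
\begin{tabular}{lcc}
\toprule
Arrow allowed & Strata proportions & Principal causal effects (exact order)\\
\midrule
none & $O(n^{-1/2})$ & $n^{-1/2}$\\
$W\to Y$ & $O(n^{-1/2})$ & $(\log n)^{-(r+t)/2}$\\
$A\to Y$ & $O(n^{-1/2})$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Our lower bounds use several known devices. High-frequency perturbations are standard in deconvolution and instrumental regression (Fan, 1991; Chen and Reiss, 2011), and products of two perturbations appear in Robins et al.\ (2009). The approximation of incomplete laws by complete ones is in the spirit of Canay et al.\ (2013). The difficulty here is that the outcome is itself informative about the stratum. A perturbation must keep both bridges bounded, and it must also alter the strata in a way that the outcome model can absorb exactly. For this we use the freedom to remix the components of a mixture, described by Henry et al.\ (2014).

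\section{Notation and assumptions}

Let $Z$ be a binary treatment, $S$ a binary intermediate variable and $Y$ a square-integrable outcome, with potential values $S_z$ and $Y_z$. Let $U$ be an unmeasured confounder. We observe $n$ independent copies of $(Z,A,W,S,Y)$, where $S=S_Z$ and $Y=Y_Z$. Other covariates are omitted; Section 3 holds conditionally on them.

The principal stratum is $G=(S_0,S_1)$. We write $\at=(1,1)$, $\co=(0,1)$ and $\nt=(0,0)$ for always-takers, compliers and never-takers. The principal causal effects are
\[
\Delta_g=E(Y_1-Y_0\mid G=g),\qquad g\in\{\at,\co,\nt\}.
\]

\begin{assumption}[Monotonicity] $S_1\ge S_0$.
\end{assumption}

\begin{assumption}[Negative control] $(Z,A)\indep(G,W)\mid U$.
\end{assumption}

\begin{assumption}[Bridge functions] For $z=0,1$ there are square-integrable $h_z(W)$ and $q_z(A)$ such that
(i) $E\{h_z(W)\mid U\}=\pr(S_z=1\mid U)$;
(ii) $E\{q_z(A)1(Z=z)\mid U\}=1$.
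\end{assumption}

\begin{assumption}[Completeness] A square-integrable $\phi(U)$ vanishes almost surely
(i) if $E\{\phi(U)\mid Z=z,A\}=0$ for one $z$;
(ii) if $E\{\phi(U)\mid W\}=0$.
\end{assumption}

Luo et al.\ (2022) use Assumptions 1, 2, 3(i) and 4(i). Parts 3(ii) and 4(ii) follow Cui et al.\ (2024). We consider three alternative restrictions on the outcome, numbered as in Luo et al.\ (2022).

\begin{assumption}[No arrow] $(Z,A,W)\indep(Y_0,Y_1)\mid G$.
\end{assumption}
\begin{assumption}[$A\to Y$ allowed] $(Z,W)\indep(Y_0,Y_1)\mid(G,A)$.
\end{assumption}
\begin{assumption}[$W\to Y$ allowed] $(Z,A)\indep(Y_0,Y_1)\mid(G,W)$.
\end{assumption}

\section{Identification}

Put $g_1=\at$ and $g_0=\nt$. The group $\{Z=z,S=1-z\}$ contains only stratum $g_{1-z}$, whereas $\{Z=S=z\}$ mixes $g_z$ with the compliers. Define
\begin{gather*}
\pi_g(W)=\pr(G=g\mid W),\qquad \rho_{z,g}(W)=\pr(Z=z,G=g\mid W),\\
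\mu_{z,g}(W)=E(Y_z\mid G=g,W).
\end{gather*}

\begin{theorem}
Suppose that Assumptions 1, 2, 3(ii), 4(ii) and 7 hold. Suppose also that, almost surely, all $\pi_g(W)$ are positive and
\begin{equation}\label{rel}
\pr(Z=1\mid G=g,W)-\pr(Z=1\mid G=\co,W)\ne0,\qquad g=\at,\nt.
\end{equation}
Then the principal causal effects are identified, as follows. For any square-integrable solutions $q_z$ of $E\{q_z(A)1(Z=z)\mid W\}=1$,
\begin{equation}\label{pure}
\begin{aligned}
\rho_{z,g_{1-z}}(W)&=\pr(Z=z,S=1-z\mid W),\\
\pi_{g_{1-z}}(W)&=E\{q_z(A)1(Z=z,S=1-z)\mid W\},\\
\mu_{z,g_{1-z}}(W)&=E(Y\mid Z=z,S=1-z,W).
\end{aligned}
\end{equation}
The other proportions follow from $\rho_{0,g}+\rho_{1,g}=\pi_g$ and $\sum_g\rho_{z,g}=\pr(Z=z\mid W)$. The other means uniquely solve
\begin{equation}\label{mix}
\begin{pmatrix}\rho_{z,g_z}&\rho_{z,\co}\\ \pi_{g_z}&\pi_{\co}\end{pmatrix}
\begin{pmatrix}\mu_{z,g_z}\\ \mu_{z,\co}\end{pmatrix}
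=E\left\{\begin{pmatrix}1\\ q_z(A)\end{pmatrix}1(Z=S=z)Y\ \Big|\ W\right\}.
\end{equation}
Finally, $\Delta_g=E[\{\mu_{1,g}(W)-\mu_{0,g}(W)\}\pi_g(W)]/E\{\pi_g(W)\}$.
\end{theorem}

The second line of \eqref{pure} is an instance of the weighting formula in Schott (2026, Corollary 4.5). The new step is \eqref{mix}. One treatment arm is used twice, unweighted and weighted, and confounding makes the two mixtures of strata differ.

Both rows of the matrix in \eqref{mix} are weighted integrals over $A$ of $\pr(G=g\mid Z=z,A,W)$. Hence \eqref{rel} implies the linear independence condition in Theorem 3(iii) of Luo et al.\ (2022). It is a stronger condition, and it fails if $Z\indep G\mid W$. In return, Theorem 1 needs neither their probit model for $G$ nor their normal model for $W$.

\section{Estimation}

\subsection{A nonparametric model}

Let $U$ and $W$ take values in the circle $\mathbb R/2\pi\mathbb Z$. Densities and integrals on the circle refer to the uniform probability measure. Write
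\[
[\phi]_j=\int\phi(u)e^{-iju}du,\qquad \|\phi\|_r^2=\sum_{j\in\mathbb Z}(1+j^2)^r|[\phi]_j|^2 .
\]
The variation norm $\|\phi\|_{\rm v}$ is the supremum norm plus the total variation. Fix $r,t\ge1$ and $\sigma>0$. Let $\kappa$ be the density of $N(0,\sigma^2)$ modulo $2\pi$. It is smooth and positive, and $[\kappa]_j=e^{-\sigma^2j^2/2}$.

Let $A$ range over a bounded interval, which may depend on the law. A law $P$ is specified by the distribution of $(Z,A)$, the density $f(u\mid z,a)$ of $U$ given $(Z,A)$, the density $p_g(w\mid u)$ of $(G,W)$ given $(U,Z,A)$, and outcome means $\mu_{z,g}(a,w)$. Given $(U,Z,A,W,G)$, the $Y_z$ are independent Bernoulli variables with means $\mu_{z,G}(A,W)$. Assumptions 1 and 2, and the latent ignorability assumption of Luo et al.\ (2022), hold by construction.

\begin{model}
For a constant $M$, the following hold for all values of the arguments.
\begin{itemize}
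\item[(a)] Normal proxy: $\sum_gp_g(w\mid u)=\kappa(w-u)$.
\item[(b)] Positivity: $\pr(Z=z\mid A=a)$, $p_g$, $\mu_{z,g}$ and $1-\mu_{z,g}$ are at least $1/M$.
\item[(c)] Smoothness: $f$ and $p_g$ are continuous in $u$, with $\|f(\cdot\mid z,a)\|_r\le M$ and $\|p_g(w\mid\cdot)\|_t\le M$. The functions $p_g$ and $\mu_{z,g}$ are $M$-Lipschitz in $w$. As functions of $a$, each of $f$, $\mu_{z,g}$ and $\pr(Z=z\mid A=a)$ has variation norm at most $M$.
\item[(d)] Bridges: Assumption 3 holds with $\|h_z\|_{\rm v}\le M$ and $\|q_z\|_{\rm v}\le M$.
\item[(e)] Relevance: for $g=\at,\nt$, three quantities are at least $1/M$. These are the absolute difference in \eqref{rel}, the same absolute difference without conditioning on $W$, and the total variation distance between the laws of $W$ given $(G,Z,A)=(g,z,a)$ and given $(G,Z,A)=(\co,z,a)$.
\item[(f)] Completeness: Assumption 4(i) holds.
\end{itemize}
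\end{model}

Assumption 4(ii) follows from (a), since no $[\kappa]_j$ is zero. The three parts of (e) imply the linear independence conditions of Luo et al.\ (2022) in their Theorems 3(iii), 1 and 3(ii), respectively.

Let $\cP_0(M)$, $\cP_A(M)$ and $\cP_W(M)$ consist of the laws in Model 1 whose $\mu_{z,g}$ are constant, functions of $a$ only, and functions of $w$ only. These classes satisfy Assumptions 5, 6 and 7, respectively. Let $\cP_W'(M)$ be the subclass of $\cP_W(M)$ in which $Y$ also has a bridge: $E(Y_z\mid U)=E\{h_z'(W)\mid U\}$ with $\|h'_z\|_{\rm v}\le M$.

The effects are identified in all three classes. Theorem 1 covers $\cP_0(M)$ and $\cP_W(M)$. In $\cP_A(M)$, deconvolution gives $f(u\mid z,a)$, condition (f) gives $p_\at$ and $p_\nt$ from the two unmixed groups, and the last part of (e) then gives the outcome means.

\subsection{Upper bounds}

We proceed in three steps. First, we estimate the treatment bridge by the minimax method of Kallus et al.\ (2021). With $\Pn$ denoting the sample mean, let
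\begin{equation}\label{qhat}
\widehat q_z\in\arg\min_{\|q\|_{\rm v}\le M}\ \sup_{\|\psi\|_{\rm v}\le1}\big|\Pn[\{q(A)1(Z=z)-1\}\psi(W)]\big|.
\end{equation}
Only values at sample points matter, so this is a finite linear program.

Second, let $T(q)$ be the vector with the 16 entries $1(Z=z,S=s,Y=y)$ and $q_z(A)1(Z=z,S=s,Y=y)$. Put $\theta(w)=E\{T(q)\mid W=w\}f_W(w)$, where $f_W$ is the density of $W$. Divide the circle into $J$ equal arcs, let $I(w)$ be the arc containing $w$, and set
\[
\widehat\theta(w)=J\,\Pn[T(\widehat q)1\{W\in I(w)\}].
\]

Third, the formulas of Theorem 1 express $\pi_g(w)f_W(w)$ as a linear function $\Pi_g\{\theta(w)\}$, and $\mu_{1,g}(w)-\mu_{0,g}(w)$ as a rational function $\Psi_g\{\theta(w)\}$. Define
\[
\widehat\Delta_g=\int\Psi_g\{\widehat\theta(w)\}\Pi_g\{\widehat\theta(w)\}dw\Big/\int\Pi_g\{\widehat\theta(w)\}dw,
\]
truncated to $[-1,1]$ and set to zero if undefined. The estimator does not use $r$, $t$ or $\sigma$.

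\begin{theorem}
There is a constant $C=C(M,r,t,\sigma)$ such that, for every $g$ and $n\ge2$:
\begin{itemize}
\item[(i)] on $\cP_0(M)$, with $J=1$, $E|\widehat\Delta_g-\Delta_g|\le Cn^{-1/2}$;
\item[(ii)] on $\cP_W(M)$, with $J=\lceil n^{1/4}\rceil$, $E|\widehat\Delta_g-\Delta_g|\le C(\log n)^{-(r+t)/2}$;
\item[(iii)] $\pr(G=g)$ can be estimated with mean absolute error at most $Cn^{-1/2}$ on all three classes, and so can $E(Y_1-Y_0)$ on $\cP'_W(M)$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}

Let $\TV(P,P')$ be the total variation distance between two laws of $(U,Z,A,W,G,Y)$. The following is our main result.

\begin{theorem}
The classes $\cP_0(M)$, $\cP_W(M)$ and $\cP_A(M)$ are nonempty for large $M$. Let $\cP$ denote one of them, let $P_*\in\cP(M_*)$ for some $M_*$, and let $\delta>0$. There are $M_1<\infty$ and $c>0$, depending on $P_*$ and $\delta$, such that for every $M\ge M_1$, every $g$ and all large $n$,
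\[
\inf_{\widetilde\Delta}\ \sup_{P\in\cP(M):\ \TV(P,P_*)\le\delta}E_P|\widetilde\Delta-\Delta_g|\ \ge\
\begin{cases}
c\,n^{-1/2},&\cP=\cP_0,\\
c\,(\log n)^{-(r+t)/2},&\cP=\cP_W,\\
c,&\cP=\cP_A.
\end{cases}
\]
The infimum is over all estimators. In the second case, the supremum may be restricted to $\cP_W'(M)$.
\end{theorem}

Since $|\Delta_g|\le1$, Theorems 2 and 3 give the exact orders in Table 1. On the single class $\cP'_W(M)$, the average effects on $S$ and on $Y$ are root-$n$ estimable, yet no principal causal effect is estimable at any polynomial rate.

The logarithm arises as follows. An oscillation of frequency $K$ and amplitude $K^{-r}$ in the confounder density has an exponentially small effect on the law of $W$. Assumption 3(i) excludes a comparable oscillation from $\pr(G\mid U)$, but allows one of amplitude $K^{-t}$ in $\pr(G\mid U,W)$. The product of the two moves mass of order $K^{-(r+t)}$ between always-takers and compliers within levels of $W$. A direct effect of $W$ then hides this movement from the outcome.

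For $\cP_A$ the proof shows more. Without (f), there are two laws with the same observed distribution and different effects, although all other conditions hold. Completeness restores identification, but not uniform consistency.

\section{An example on the real line}

The logarithmic lower bound does not depend on the circle. Let $U$ be real, and let $W=U+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2)$ independent of $(U,Z,A)$. Let $A$ take the four values $(a,v)\in\{0,1\}\times\{-1,1\}$. For positive integers $K,L,r,t$, put
\begin{equation}\label{waves}
\xi(u)=\sqrt2\cos Ku,\quad b(w)=\sqrt2\cos Lw,\quad \alpha=K^{-r},\quad\beta=K^{-t},
\end{equation}
\begin{equation}\label{nu}
\nu_\at(u)=\frac13+\frac{\cos u}6,\quad \nu_\co(u)=\frac13,\quad\nu_\nt(u)=\frac13-\frac{\cos u}6,\quad \nu_+=\nu_\at+\nu_\co .
\end{equation}
Let $\ell(x)$ be proportional to $1-\cos(Lx)E(\cos L\varepsilon)/E(\cos^2L\varepsilon)$, with $E\ell(\varepsilon)=1$. In $\pm$ and $\mp$, the upper sign will always refer to $g=\at$ and the lower sign to $g=\co$. For $\lambda>0$ and $\tau=0,1$, define $P^\tau$ as follows.
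\begin{itemize}
\item[(a)] The density of $(U,Z,A)$ is proportional to
\[
e^{-u^2/2}\{1+a(z-1/2)\cos u\}\{1+\alpha(v+\tau z)\xi(u)\}.
\]
\item[(b)] Given $(U,Z,A,W)$, the probability of $g=\at,\co$ is
\[
\ell(w-u)\big[\nu_g(u)\pm b(w)\{\lambda+\beta\xi(u)\nu_+(u)\}\big].
\]
The remaining individuals are never-takers.
\item[(c)] The outcomes are Bernoulli with $\mu_{z,\nt}=1/2$ and
\[
\mu_{z,\at}(w)=\{2-\tau z\alpha\beta b(w)\}/3,\qquad\mu_{z,\co}(w)=\{1-\tau z\alpha\beta b(w)\}/3 .
\]
\end{itemize}
The first $r$ derivatives in $u$ of (a), and the first $t$ of (b), are bounded uniformly in $K$.

\begin{proposition}
Fix $L$ large and $\lambda$ small. There are $c,C>0$ such that, for all large $K$:
\begin{itemize}
\item[(i)] both laws satisfy the conditions of Theorem 1, with $|q_z|\le7$ and with the differences in \eqref{rel} at least $c$ in absolute value;
\item[(ii)] $S$ and $Y$ have bridge functions that are affine in $\cos w$ and free of $\tau$ and $K$;
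\item[(iii)] all principal causal effects vanish under $P^0$, whereas $\Delta_\co\ge cK^{-(r+t)}$ and $\Delta_\at\le-cK^{-(r+t)}$ under $P^1$;
\item[(iv)] the two observed distributions are within $Ce^{-cK^2}$ in total variation.
\end{itemize}
\end{proposition}

Along this sequence, distinguishing a complier effect of size $\Delta$ from no effect therefore requires at least $\exp(c'\Delta^{-2/(r+t)})$ observations, for some $c'>0$.

\section{Discussion}

With a treatment bridge and the other conditions of Model 1, the nonparametric result of Luo et al.\ (2022) extends to root-$n$ estimation. Their relaxations in Assumptions 6 and 7 do not. The precision of an analysis that admits either arrow must therefore come from further restrictions, such as their working models. Our bounds are minimax statements, and they do not conflict with root-$n$ inference when those models are correct.

Some questions remain. On the real line we have proved only the lower bound. We have not treated proxy errors whose Fourier coefficients decay polynomially. Nor have we found the rate under Assumption 6 when completeness is replaced by a quantitative condition, such as a bound on the extended bridge functions of Schott (2026).

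\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica}, 81, 2535--2559.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27, 497--521.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.}, 119, 1348--1359.

Deng, Y. et al.\ (2021). Causal inference with truncation-by-death and unmeasured confounding. arXiv:2109.13623.

Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. \emph{J. Amer. Statist. Assoc.}, 106, 1578--1591.

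Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19, 1257--1272.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58, 21--29.

Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics}, 5, 123--144.

Kallus, N., Mao, X., Uehara, M. and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029, revised version.

K\'edagni, D. (2023). Identifying treatment effects in the presence of confounded types. \emph{J. Econometrics}, 234, 479--511.

Luo, S., Li, W., Miao, W. and He, Y. (2022). Identification and estimation of causal effects in the presence of confounded principal strata. arXiv:2206.08228, version of June 2022.

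Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 987--993.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.}, 3, 1305--1321.

Schott, C. (2026). Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Here ``polynomial'' means trigonometric polynomial. The constants $c,C>0$ may change from line to line, but never depend on $n$.

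\section{Proofs of propositions and theorems}

\subsection{The proof of Theorem 1}

By Assumption 2,
\[
E\{q_z(A)1(Z=z)\mid U,G,W\}=E\{q_z(A)1(Z=z)\mid U\}.
\]
Hence the bridge in Assumption 3(ii) solves the observed equation, and by Assumption 4(ii) every solution is such a bridge. It follows that $E\{q_z(A)1(Z=z)\mid G,W\}=1$. Thus $\rho_{z,g}(W)>0$ and
\[
E\{q_z(A)1(Z=z,G=g)\mid W\}=\pi_g(W).
\]
Assumption 7 gives $E(Y\mid Z=z,A,G=g,W)=\mu_{z,g}(W)$. Summing over the strata in each observed group proves \eqref{pure} and \eqref{mix}. The determinant in \eqref{mix} is
\[
\pi_{g_z}(W)\pi_\co(W)\{\pr(Z=z\mid G=g_z,W)-\pr(Z=z\mid G=\co,W)\}\ne0.
\]
The formula for $\Delta_g$ follows by iterated expectation. \qed

\subsection{The proof of Theorem 2}

Write $P(\cdot)$ for expectation over a new observation. Let
\[
\zeta_n=\sup|(\Pn-P)\{\phi(A)\psi(W)\chi(Z,S,Y)\}|,
\]
where the supremum is over $\|\phi\|_{\rm v},\|\psi\|_{\rm v}\le1$ and indicators $\chi$. Each such $\phi$ or $\psi$ is a constant in $[-1,1]$ plus a difference of two nondecreasing $[0,1]$-valued functions. Each of the latter is an average of indicators of half-lines. So $\zeta_n$ is at most nine times the supremum of $|\Pn-P|$ over a fixed Vapnik--Chervonenkis class of sets. Such a supremum has mean at most $Cn^{-1/2}$, uniformly in $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

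The criterion in \eqref{qhat} is within $(M+1)\zeta_n$ of its population version, which vanishes at $q_z$. Therefore, for every $\psi$,
\begin{equation}\label{bal}
|P\{(\widehat q_z-q_z)(A)1(Z=z)\psi(W)\}|\le2(M+1)\zeta_n\|\psi\|_{\rm v}.
\end{equation}

\emph{Parts (iii) and (i).} Suppose that an indicator $\chi(S,Y)$ satisfies $E(\chi\mid Z=z,A)=E\{\psi(W)\mid Z=z,A\}$ with $\|\psi\|_{\rm v}\le C$. Then \eqref{bal} gives
\begin{equation}\label{rootn}
|\Pn\{\widehat q_z(A)1(Z=z)\chi\}-P\{q_z(A)1(Z=z)\chi\}|\le C\zeta_n .
\end{equation}
Taking $(\chi,\psi)=(S,h_z)$ estimates $E(S_z)$, and hence the strata proportions. On $\cP'_W(M)$, taking $(\chi,\psi)=(Y,h'_z)$ estimates $E(Y_z)$. This proves (iii).

On $\cP_0(M)$, every $\chi$ has such a $\psi$, namely a combination of $h_0$, $h_1-h_0$ and $1-h_1$ with coefficients in $[0,1]$. So for $J=1$, $\widehat\theta$ is within $C\zeta_n$ of $\bar\theta=\int\theta(w)dw$. The outcome means are constant, so the linear equations of Theorem 1 can be averaged over $W$. This gives $\Delta_g=\Psi_g(\bar\theta)$.

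By (b) and the second part of (e), the denominators of $\Psi_g$ are bounded away from zero at $\bar\theta$. Since $\bar\theta$ is bounded, $\Psi_g$ is uniformly Lipschitz on a ball of fixed radius around it. Outside that ball the error is at most 2. Hence $|\widehat\Delta_g-\Delta_g|\le C\zeta_n$, which proves (i).

\emph{Part (ii).} The same Lipschitz argument, with the first part of (e), gives $|\widehat\Delta_g-\Delta_g|\le C\sup_w|\widehat\theta(w)-\theta(w)|$. Put
\[
Q_z(u)=\int(\widehat q_z-q_z)(a)f(u\mid z,a)\,\pr(Z=z,A\in da),
\]
so that $\|Q_z\|_r\le2M^2$. Replacing $q$ by $\widehat q$ changes a weighted entry of $\theta(w)$ by
\[
\sum_g\pr(S_z=s,Y_z=y\mid G=g,W=w)\int Q_z(u)p_g(w\mid u)du.
\]
Sampling error in one arc contributes at most $CJ\zeta_n$, and $\theta$ is Lipschitz by (c). Thus
\[
\sup_w|\widehat\theta(w)-\theta(w)|\le C\Big\{J\zeta_n+J^{-1}+\sup_{z,g,w}\Big|\int Q_z(u)p_g(w\mid u)du\Big|\Big\}.
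\]
Apply \eqref{bal} to $\cos jw$ and $\sin jw$. By (a), $|[Q_z]_j|\le C(1+|j|)e^{\sigma^2j^2/2}\zeta_n$. Split Parseval's sum at $|j|=K$, and use the Cauchy--Schwarz inequality on the high frequencies:
\[
\Big|\int Q_z(u)p_g(w\mid u)du\Big|\le C(1+K)^2e^{\sigma^2K^2/2}\zeta_n+2M^3K^{-(r+t)}.
\]
Take $K^2=(\log n)/(2\sigma^2)$. All terms other than the last have mean $O(n^{-1/4}\log n)$. \qed

\subsection{Lemmas}

Write $p_+=p_\at+p_\co$, $d=\mu_{1,\at}-\mu_{1,\co}$ and
\[
F_g(w\mid z,a)=\int f(u\mid z,a)p_g(w\mid u)du,\qquad \eta(a)=\frac{\int F_\at(w\mid1,a)dw}{\int F_+(w\mid1,a)dw},
\]
where $F_+=F_\at+F_\co$. Let $m_z(u)$ be the joint density of $(Z,U)$ at $(z,u)$, and put $m=m_0+m_1$. Assumption 3(ii) reads
\begin{equation}\label{qeq}
\int q_z(a)f(u\mid z,a)\,\pr(Z=z,A\in da)=m(u).
\end{equation}
The first lemma replaces $P_*$ by a nearby law at which exact calculation is possible.

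\begin{lemma}
Let $P_*$ satisfy (a)--(d) and the first two parts of (e), with outcome means as in $\cP_0$, $\cP_W$ or $\cP_A$. Within distance $\delta/2$ of $P_*$ there is a law $\bar P$ with outcome means of the same type that satisfies (a)--(e) for some $M$. Moreover, for some integers $N$ and $L>2N$, some $\lambda,\gamma>0$, and $b(w)=\sqrt2\cos Lw$, it has the following properties.
\begin{itemize}
\item[(i)] The exposure is a pair $(A,V)$, coded as the number $A+V$. Here $A\in[0,1)$, and $V\in\{-1,0,1\}$ is independent of all else, with $E(V)=0$ and $E(V^2)=\gamma$.
\item[(ii)] We have $f\ge1/N$. The functions $f$, $\mu_{z,g}$, $p_\at-\lambda b$ and $p_\co+\lambda b$ are polynomials of degree at most $N$ in each of $u$ and $w$.
\item[(iii)] For $g=\at,\nt$,
\begin{equation}\label{sep}
\inf_uE\{b(W)\mid G=g,U=u\}-\sup_uE\{b(W)\mid G=\co,U=u\}\ge1/M .
\end{equation}
\item[(iv)] For type $\cP_W$, $\int d(w)dw\ne0$. For type $\cP_A$, both $E[\{1-\eta(A)\}d(A)\mid G=\at]$ and $E\{\eta(A)d(A)\mid G=\co\}$ are nonzero.
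\end{itemize}
\end{lemma}

\begin{proof}
We begin with two observations, which are also used later. First, (b), the first two parts of (e) and \eqref{sep} persist under uniformly small changes of $f$, $p_g$ and $\mu_{z,g}$, if $M$ is doubled. Second, \eqref{sep} implies the last part of (e), with constant $3M$, whatever $f$ may be. This is because $W\indep(Z,A)\mid(G,U)$ and $|b|\le\sqrt2$.

An increasing affine change of $A$ affects no condition, so let $A\in[0,1)$. Let $\varphi_N$ be the mixture of the Fej\'er kernel of degree $N$ and the uniform density, with weights $1-1/N$ and $1/N$. Convolve $f$ with $\varphi_N$ in $u$, each $\mu_{z,g}$ in $w$, and $p_\at,p_\co$ in both arguments. Define $p_\nt$ by (a).

Since $r,t\ge1$, condition (c) makes the original functions equicontinuous in $(u,w)$. The changes therefore vanish uniformly as $N\to\infty$. Convolution preserves \eqref{qeq} and the bounds on variation in $a$, and the new functions are smooth in $(u,w)$. Also $\pr(S_z=1\mid U=u)$ is now a polynomial, and dividing its $j$th coefficient by $[\kappa]_j$ gives a polynomial $h_z$. So (c) and (d) hold for some $M$.

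Next add $\lambda b$ to $p_\at$ and subtract it from $p_\co$. This changes neither $p_+$ nor $\pr(G\mid U)$. The integral $\int b(w)p_g(w\mid u)dw$ equals $\lambda$ for $g=\at$ and $-\lambda$ for $g=\co$. For $g=\nt$ it is at most $\sqrt2e^{-\sigma^2L^2/2}$ in absolute value. Since $\pr(G=\nt\mid U)$ is bounded away from zero, \eqref{sep} holds for some $M$ once $L$ is large given $\lambda$.

Now add a small constant to $\mu_{1,\at}$. Each quantity in (iv) is an affine function of this constant with positive slope, so at most two values must be avoided. Finally append $V$, which changes the exposure with probability $\gamma$. Taking $N$ large and the other changes small completes the proof.
\end{proof}

The second lemma supplies completeness at negligible cost.

\begin{lemma}
Let $P$ satisfy (a)--(e) and \eqref{sep} with constant $M$, with its exposure in $[-1,2)$. For every $0<\epsilon\le1/2$ there is a law $P'$ in Model 1, with outcome means of the same type, such that $\TV(P,P')\le\epsilon$ and $|\Delta_g(P)-\Delta_g(P')|\le2\epsilon$. Its constant depends only on $(M,r,\sigma)$. If the outcome means are free of $a$, any bridge for $Y$ is preserved.
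\end{lemma}

\begin{proof}
With probability $\epsilon$, independently of all else, replace the exposure by a value $a\in[2,2+2\pi)$ drawn from the density $\kappa(a-U)$. On this new range use the outcome means $\mu_{z,g}(0,w)$. The two bounds follow by coupling.

The law of $(U,Z,G,W)$ is unchanged, and so are $h_z$ and the first two parts of (e). If the outcome means are free of $a$, then $E(Y_z\mid U)$ is also unchanged. The last part of (e) follows from \eqref{sep}. A treatment bridge is $q_z/(1-\epsilon)$ on the old range and zero on the new one.

On the new range,
\[
f(u\mid z,a)=\frac{\kappa(a-u)m_z(u)}{(\kappa*m_z)(a)},\qquad \pr(Z=z\mid A=a)=\frac{(\kappa*m_z)(a)}{(\kappa*m)(a)}.
\]
These are free of $\epsilon$, and they satisfy (b) and (c) because $\kappa$ is smooth and positive. Finally, $E\{\phi(U)\mid Z=z,A\}=0$ on the new range implies $\kappa*(\phi m_z)=0$, and so $\phi m_z=0$. As $m\le Mm_z$ by \eqref{qeq}, condition (f) follows.
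\end{proof}

\subsection{The proof of Theorem 3}

\emph{The classes are nonempty.} Let $(Z,A)$ be uniform on $\{0,1\}^2$. With $\nu_g$ from \eqref{nu}, take
\[
f(u\mid z,a)=1+a(z-1/2)\cos u,\qquad p_g(w\mid u)=\nu_g(u)\kappa(w-u),\qquad\mu_{z,g}=1/2.
\]
Conditions (a)--(d) hold with $q_z(a)=4(1-a)$ and with $h_z$ affine in $\cos w$. Since $\pr(Z=1\mid U)=1/2+(\cos U)/8$, the absolute difference in \eqref{rel} equals
\begin{equation}\label{var}
\mathrm{var}(\cos U\mid W)\big/\big[48E\{\nu_g(U)\mid W\}\big],
\end{equation}
which is bounded away from zero. The same holds without conditioning on $W$. Lemmas S1 and S2 now give a member of $\cP_0(M)=\cP_W(M)\cap\cP_A(M)$ for large $M$.

\medskip
\emph{Reduction to two laws.} Suppose that two laws have effects $\Delta^0_g$ and $\Delta^1_g$, and that their observed $n$-samples have densities $o_0$ and $o_1$. The triangle inequality gives Le Cam's bound
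\begin{equation}\label{lecam}
\max_{\tau=0,1}E_\tau|\widetilde\Delta-\Delta_g^\tau|\ge\tfrac12|\Delta_g^1-\Delta_g^0|\int\min(o_0,o_1).
\end{equation}
The integral is at least $1-n\epsilon$ if the laws of one observation are within $\epsilon$ in total variation.

The relabelling $(Z,S)\mapsto(1-Z,1-S)$ exchanges always-takers and never-takers and reverses the signs of the effects. It preserves the classes, up to replacing $M$ by $M+1$. It therefore suffices to treat $g=\at,\co$. We perturb the law $\bar P$ of Lemma S1, keeping the distribution of $(Z,A,V)$ fixed. Quantities without superscripts refer to $\bar P$, and constants may depend on $\bar P$.

\medskip
\emph{The class $\cP_0$.} Apply Lemma S2 to $\bar P$ with a fixed small $\epsilon$, and then shift $\mu_{1,g}$ by $cn^{-1/2}$. By (b), the Kullback--Leibler divergence between the two $n$-samples is at most $Cc^2$. For small $c$, Pinsker's inequality and \eqref{lecam} give the result.

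\medskip
\emph{The class $\cP_W$.} Let $K>2N$ be an integer, take $\xi,\alpha,\beta$ from \eqref{waves}, and put $\varrho=\alpha\beta\gamma$. For $\tau=0,1$ and $g=\at,\co$, define $P^\tau$ by
\begin{align*}
f^\tau(u\mid z,a,v)&=f(u\mid z,a)\{1+\alpha(v+\gamma\tau z)\xi(u)\},\\
p_g^\tau(w\mid u)&=p_g(w\mid u)\pm\beta\xi(u)b(w)p_+(w\mid u),\\
\mu^\tau_{1,g}(w)&=\mu_{1,g}(w)-\tau\varrho\,b(w)d(w).
\end{align*}
All other components are unchanged.

\emph{Step 1: membership.} We have $\int f^\tau du=1$ because $K>N$, and (a) holds because $p_+$ is unchanged. A bounded polynomial of degree at most $K+N$ has $\|\cdot\|_r\le CK^r$ and $\|\cdot\|_t\le CK^t$. So (c) holds uniformly in $K$. For large $K$ the changes are uniformly small. Then $f^\tau>0$, conditions (b), (e) and \eqref{sep} hold uniformly, and $\TV(P^\tau,\bar P)\le\delta/4$.

Since $L>2N$, we have $\int\phi(w)b(w)p_+(w\mid u)dw=0$ for every polynomial $\phi$ of degree at most $N$. Moreover,
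\[
\sum_{g=\at,\co}\mu^\tau_{1,g}p^\tau_g=\sum_{g=\at,\co}\mu_{1,g}p_g+(\beta\xi-\tau\varrho)\,d\,b\,p_+ .
\]
Taking $\phi=1$, $\mu_{0,g}$ and $d$ shows that $E(S_z\mid U)$ and $E(Y_z\mid U)$ are the same as under $\bar P$. They are polynomials of degree at most $N$. Hence $S$ and $Y$ have polynomial bridges free of $K$ and $\tau$.

The density of $U$ under $P^\tau$ is $m+\alpha\gamma\tau\xi m_1$. Put
\begin{equation}\label{qtau}
q_z^\tau(a,v)=q_z(a)+(1-2z)\tau v\{q_z(a)-1\}.
\end{equation}
Using $E(V)=0$ and $E(V^2)=\gamma$, the left side of \eqref{qeq} for $(q_z^\tau,f^\tau)$ equals
\[
m(1+\alpha\gamma\tau z\xi)+(1-2z)\alpha\gamma\tau\xi(m-m_z)=m+\alpha\gamma\tau\xi m_1,\qquad z=0,1.
\]
Thus $q_z^\tau$ is a treatment bridge, and it is free of $K$. So (a)--(e) hold with one constant for all large $K$.

\emph{Step 2: the observed distributions.} For $g=\at,\co$, the product $fp_g$ has degree at most $2N<K$ in $u$. Since $\xi^2=1+\cos2Ku$,
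\begin{equation}\label{Ftau}
F_g^\tau(w\mid z,a,v)=F_g(w\mid z,a)\pm\alpha\beta(v+\gamma\tau z)b(w)F_+(w\mid z,a).
\end{equation}
Nothing in the arm $Z=0$ depends on $\tau$. In the group $Z=S=1$, the observed law is determined by
\[
F^\tau_\at+F^\tau_\co=F_+,\qquad
\sum_{g=\at,\co}\mu^\tau_{1,g}F^\tau_g=\sum_{g=\at,\co}\mu_{1,g}F_g+\alpha\beta v\,b\,d\,F_+ .
\]
Both are free of $\tau$. In the remaining group, $Z=1$ and $S=0$, the outcome mean is unchanged. As $p_\nt(w\mid u)=\kappa(w-u)-p_+(w\mid u)$,
\[
|F^1_\nt-F^0_\nt|=\alpha\gamma\Big|\int\xi(u)f(u\mid1,a)\kappa(w-u)du\Big|\le Ce^{-\sigma^2(K-N)^2/2}.
\]
The inequality holds because $\xi f$ has at most $4N+2$ nonzero coefficients, all bounded and at frequencies $|j|\ge K-N$. With $K=N+\lceil2\sigma^{-1}(\log n)^{1/2}\rceil$, the laws of one observation are within $Cn^{-2}$.

\emph{Step 3: the effects.} Let $H_g(w)$ be the density of $(G,W)$ at $(g,w)$ under $\bar P$, and put $B(w)=E\{ZF_+(w\mid1,A)\}$. Both $B$ and $H_g\mp\lambda b$ are polynomials of degree at most $N$. Averaging \eqref{Ftau} gives $H_g^\tau=H_g\pm\tau\varrho\,bB$. So $\pr(G=g)$ is unchanged, and
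\[
\pr(G=g)\Delta_g^\tau=\int(\mu_{1,g}-\mu_{0,g}-\tau\varrho\,bd)(H_g\pm\tau\varrho\,bB)\,dw .
\]
Both $b$ and $b^2-1$ are orthogonal to polynomials of degree at most $2N$. Therefore
\[
\pr(G=g)(\Delta_g^1-\Delta_g^0)=\mp\varrho\Big\{\lambda\int d(w)dw+\varrho\int d(w)B(w)dw\Big\}.
\]
By Lemma S1(iv), $|\Delta^1_g-\Delta^0_g|\ge cK^{-(r+t)}$ for large $K$. Apply Lemma S2 with $\epsilon=n^{-2}$ to both laws. For large $n$ the resulting laws lie in $\cP'_W(M_1)$ for a fixed $M_1$, within $\delta$ of $P_*$. Now \eqref{lecam} gives the claim.

\medskip
\emph{The class $\cP_A$.} Put
\[
R(a,w)=F_\at(w\mid1,a)-\eta(a)F_+(w\mid1,a),\qquad D(x)=2\sum_{j=1}^L\cos jx .
\]
In $w$, the function $R$ is a polynomial of degree at most $L$ with mean zero. Hence $\int R(a,u)D(w-u)du=R(a,w)$. Fix an integer $K>2L$ and let $\xi(u)=\sqrt2\cos Ku$. Let $\alpha>0$ now be a small constant, and write $x=\tau\alpha^2v$. For $\tau=0,1$ and $g=\at,\co$, define $P^\tau$ by
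\begin{align*}
f^\tau(u\mid z,a,v)&=f(u\mid z,a)+\alpha zv\,\xi(u)R(a,u),\\
p_g^\tau(w\mid u)&=p_g(w\mid u)\pm\tau\alpha\,\xi(u)D(w-u),\\
\mu^\tau_{1,\at}(a,v)&=\mu_{1,\at}(a)-\{1-\eta(a)\}d(a)x/(1+x),\\
\mu^\tau_{1,\co}(a,v)&=\mu_{1,\co}(a)+\eta(a)d(a)x/(1+x).
\end{align*}
All other components are unchanged.

\emph{Step 1: membership.} The function $f^\tau$ integrates to one because $K>L$. It is positive for small $\alpha$ because $f\ge1/N$. Condition (a) holds because $p_+$ is unchanged. The bridges $h_z$ are unchanged because $\int D=0$, and the bridges $q_z$ are unchanged because $E(V)=0$. The functions $R$ and $\eta$ inherit bounded variation in $a$ from $f$, so (c) holds. For small $\alpha$, conditions (b), (e) and \eqref{sep} persist, and $\TV(P^\tau,\bar P)\le\delta/4$.

\emph{Step 2: the observed distributions.} For $g=\at,\co$, the products $fD$, $Rp_g$ and $RD$ have degree at most $2L<K$ in $u$. Thus
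\[
F^\tau_g(w\mid z,a,v)=F_g(w\mid z,a)\pm zxR(a,w).
\]
Also $F^\tau_\nt$ is free of $\tau$, since $f^\tau$ and $p_\nt$ are. So only the group $Z=S=1$ can distinguish the two laws. In that group,
\[
F^\tau_\at=\eta F_++(1+x)R,\qquad F^\tau_\co=(1-\eta)F_+-(1+x)R.
\]
Their sum is $F_+$. The perturbation of the outcome means preserves $\eta\mu_{1,\at}+(1-\eta)\mu_{1,\co}$ and replaces $d$ by $d/(1+x)$. Hence
\[
\sum_{g=\at,\co}\mu^\tau_{1,g}F_g^\tau=\{\eta\mu_{1,\at}+(1-\eta)\mu_{1,\co}\}F_++d\,R .
\]
The two observed distributions are therefore identical.

\emph{Step 3: the effects.} Since $\int R(a,w)dw=0$, the law of $(Z,A,V,G)$ is the same as under $\bar P$. In particular, $V$ is independent of $(A,G)$. Put
\[
k=-E\{\alpha^2V/(1+\alpha^2V)\}=\gamma\alpha^4/(1-\alpha^4)>0.
\]
Then
\begin{align*}
\Delta^1_\at-\Delta^0_\at&=k\,E[\{1-\eta(A)\}d(A)\mid G=\at],\\
\Delta^1_\co-\Delta^0_\co&=-k\,E\{\eta(A)d(A)\mid G=\co\}.
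\end{align*}
Both are nonzero by Lemma S1(iv), and neither depends on $n$. Apply Lemma S2 with $\epsilon=n^{-2}$ to both laws, and then use \eqref{lecam}. \qed

\subsection{The proof of Proposition 1}

The definition of $\ell$ and the symmetry of $\varepsilon$ give $E\{\ell(\varepsilon)e^{iL\varepsilon}\}=0$, and hence
\begin{equation}\label{orth}
E\{\ell(W-U)b(W)\mid U\}=0.
\end{equation}
Also $\ell\to1$ uniformly as $L\to\infty$. So the laws are well defined for large $K,L$ and small $\lambda$.

\emph{Part (i).} Assumptions 1, 2 and 7 hold by construction. Assumption 4(ii) holds because the normal characteristic function has no zeros. The calculation after \eqref{qtau} applies with $\gamma=1$ and $q_z(a)=4(1-a)$, and it is unaffected by the normalizing constant. It gives treatment bridges bounded by 7.

If $\ell=1$ and $\lambda=\alpha=\beta=0$, the absolute difference in \eqref{rel} is \eqref{var}. This is bounded below uniformly in $W$, since $U$ given $W$ is then normal with the fixed variance $\sigma^2/(1+\sigma^2)$. For large $K,L$ and small $\lambda$, the density of $(U,Z,G,W)$ differs from this case by a factor uniformly close to one. So the bound persists, and all $\pi_g(W)$ are positive.

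\emph{Part (ii).} By \eqref{orth}, $\pr(G=g\mid U)=\nu_g(U)$, and
\[
E(Y_z\mid U)=\tfrac23\nu_\at(U)+\tfrac13\nu_\co(U)+\tfrac12\nu_\nt(U)
\]
for both $z$ and both $\tau$. These functions are affine in $\cos U=E(e^{\sigma^2/2}\cos W\mid U)$.

\emph{Part (iii).} We have $\Delta_\nt=0$, and $\Delta_g=-\tau\alpha\beta E_\tau\{b(W)\mid G=g\}/3$ for $g=\at,\co$. By \eqref{orth}, as $K\to\infty$,
\[
E_1\{b(W)1(G=g)\}\to\pm\lambda E\{\ell(\varepsilon)b(U+\varepsilon)^2\},
\]
where $U\sim N(0,1)$ on the right. The last expectation is positive.

\emph{Part (iv).} Up to normalization, the observed density at $(z,a,v,s,y,w)$ is the integral of a polynomial in $u$ against the joint normal density of $(U,W)$ with $U\sim N(0,1)$. Expand this polynomial using $\xi^2=1+\cos2Ku$. In the group $Z=S=Y=1$, apart from the factor $\ell(w-u)\{1+a(\cos u)/2\}/24$, it is
\[
\{1+\alpha(v+\tau)\xi\}\{2\nu_\at+\nu_\co+\lambda b+(\beta\xi-\tau\alpha\beta)b\nu_+\}.
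\]
The terms without a factor $\cos Ku$ or $\cos2Ku$ sum to $2\nu_\at+\nu_\co+\lambda b+\alpha\beta v\,b\nu_+$, which is free of $\tau$. For the total of the group $Z=S=1$, and for the group $Z=1,S=0$, the parameter $\tau$ enters only through the product of $\alpha\tau\xi$ with a function free of $K$. In the arm $Z=0$ it does not enter.

Thus every term depending on $\tau$ is $\cos Ku$ or $\cos2Ku$ times a bounded polynomial in $u$ of degree at most $L+2$. Under the joint normal density, $U$ given $W$ is normal with variance $\sigma^2/(1+\sigma^2)$. The integral of each such term is therefore at most $Ce^{-cK^2}$ times the normal density of $W$. So the unnormalized observed densities differ by at most $Ce^{-cK^2}$ in $L_1$. The one for $\tau=0$ integrates to one, so the same bound holds after normalization. \qed

\end{document}
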